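# On the First Order Term in the Discrete Approximation of the Hamilton-Jacobi Equation of Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $u$ be the value function of a discounted infinite horizon control problem with a compact control set, and let $u^h$ solve the Euler time discretization of its Bellman equation. The data and their first space derivatives are assumed bounded and continuous, and the discount rate larger than the Lipschitz constant of the dynamics. We prove that $(u^h-u)/h$ converges at every point, including those where $u$ is not differentiable. The limit is the minimum of an explicit functional over the optimal relaxed controls. For each initial point, the controls given by discrete dynamic programming accumulate only at minimizers of this functional, and their true cost is optimal up to $o(h)$. No convexity of the data and no uniqueness or regularity of optimal controls is required. Examples show that the expansion can fail for Lipschitz data or at the critical discount rate, and that its remainder cannot be improved for smooth data.

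## 1. Introduction

Let $A$ be a compact metric space. For bounded continuous data, Lipschitz in $x$, the viscosity solution of

$$\max_{a\in A}\{\lambda u-g(x,a)\cdot Du-f(x,a)\}=0\quad\text{in }\mathbb R^n \tag{HJ}$$

is the value function

$$u(x)=\inf_{\alpha}J_x(\alpha),\qquad J_x(\alpha)=\int_0^\infty e^{-\lambda t}f(y(t),\alpha(t))\,dt, \tag{CP}$$

where

$$y'=g(y,\alpha),\qquad y(0)=x. \tag{ODE}$$

Capuzzo Dolcetta [6] introduced, for finite $A$, the approximation

$$\max_{a\in A}\{u^h(x)-(1-\lambda h)u^h(x+hg(x,a))-hf(x,a)\}=0. \tag*{(HJ)$^h$}$$

He proved that $u^h\to u$ and that the piecewise constant controls $\alpha_h^*$ obtained from $(\mathrm{HJ})^h$ are a minimizing sequence for (CP). Later work has given many bounds for $u^h-u$. A bound does not say what the error is, nor which control the method computes when (CP) has several solutions.

We determine the error to first order when $g,f$ are bounded and $C^1$ in $x$ with bounded derivatives, and $\lambda>L=\sup\|Dg\|$. Set

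$$S(x,r,q,a)=\tfrac12\big[\lambda f-\lambda^2r-Df\cdot g-q\cdot(Dg)g\big](x,a). \tag{1.1}$$

We show that

$$u^h(x)=u(x)+h\,w(x)+o(h)\qquad\text{for every }x\in\mathbb R^n. \tag{1.2}$$

If $u$ is differentiable at $x$, as it is almost everywhere, then

$$w(x)=\min_\mu\int_0^\infty\!\!\int_A e^{-\lambda t}S\big(y(t),u(y(t)),Du(y(t)),a\big)\,\mu_t(da)\,dt, \tag{1.3}$$

the minimum being over the relaxed controls which are optimal for $x$. At the other points a similar formula holds, and it also describes $u^h$ at distance $O(h)$ from the singularity (Sect. 3). In particular, Richardson extrapolation has error $o(h)$ at every point.

Two difficulties stand in the way. The truncation error of $(\mathrm{HJ})^h$ involves $D^2u$, while $u$ is in general only Lipschitz. Moreover, optimal controls may chatter or switch infinitely often, and replacing them by controls constant on the time steps moves the trajectory by a quantity of the same order $h$ as the term we want to compute. In Sect. 2 we make this replacement at random, in such a way that the expected cost changes only by $o(h)$, uniformly over all relaxed controls.

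The last section concerns the controls $\alpha^*_h$. For fixed $x$, all their limit points solve the secondary minimum problem which defines $w(x)$, and $J_x(\alpha_h^*)=u(x)+o(h)$.

The estimate $u^h-u=O(h^{1/2})$ for Lipschitz data and $\lambda>L$, improved to $O(h)$ under semiconcavity assumptions, is due to Capuzzo Dolcetta-Ishii [7] (see also [5, Ch. VI]). Other first order bounds, in various settings, are in Sandberg [16], Sager-Bock-Diehl [15], de Frutos-Novo [9] and Akian-Liu [1]. Higher order approximations were obtained under structural hypotheses by Falcone-Ferretti [11] and Veliov [17, 18].

Without controls, expansions such as (1.2) are classical (Henrici [13]). The closest result with controls that we know is by Karlsson et al. [14]. They find the leading error term of a symplectic Euler method on a finite horizon, for a smooth Hamiltonian and assuming convergence of the discrete dual variables. Neither hypothesis is made here, and the first is typically false when $A$ is finite.

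Matching iterated integrals of the control is a familiar way to gain accuracy (see Grüne-Kloeden [12]). Lemma 2.1 below does so approximately and in the mean, using only step controls with values in $A$. Lemma 2.2 is a martingale form of an argument of Bárány-Grinberg [4], and such randomizations appear in Deville-Tillé [10] and Bansal [3]. The passage to a secondary minimum problem follows Danskin [8] and Anzellotti-Baldo [2].

## 2. The Approximate Controls

Throughout, $D$ is the derivative in $x$, and our hypotheses are

$$g,\ f,\ Dg,\ Df\ \text{ are bounded and continuous on }\mathbb R^n\times A, \tag{2.1}$$

$$\lambda>L:=\sup\|Dg\|, \tag{2.2}$$

where $\|Dg\|$ is the operator norm. We take $0<h<\min\{1,1/\lambda\}$. The letter $C$ denotes constants depending only on $n$, $\lambda$, $L$, $\operatorname{diam}A$ and the bounds in (2.1).

A *relaxed control* is a measurable family $\mu=(\mu_t)_{t\ge0}$ of probability measures on $A$. We write $\varphi(\nu)=\int\varphi\,d\nu$ for any signed measure $\nu$ on $A$, and identify points with Dirac masses. Then (ODE) and $J_x(\mu)$ make sense for relaxed controls. A *step control* is an $A$-valued control which is constant on each *cell* $[kh,(k+1)h)$.

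We use the following standard facts (see [19], [5, Ch. III]). The set $\mathcal M$ of relaxed controls is compact in the weak* topology of $L^1(0,\infty;C(A))^*$. The trajectory depends continuously on $(x,\mu)$, uniformly on bounded time intervals. Finally, $u(x)=\min_{\mathcal M}J_x$. A metric for $\mathcal M$ is

$$d(\mu,\nu)=\sup\Big\{e^{-t}\Big|\int_0^t\varphi(\mu_s-\nu_s)\,ds\Big| :\ t\ge0,\ \operatorname{Lip}\varphi\le1\Big\}.$$

Given $(x,\mu)$ with trajectory $y$, let $Y'=Dg(y,\mu_t)Y$, $Y(0)=I$. Since $\|Y(t)\|\le e^{Lt}$, (2.2) shows that

$$P(x,\mu):=D_xJ_x(\mu)=\int_0^\infty e^{-\lambda t}Y(t)^TDf(y(t),\mu_t)\,dt \tag{2.3}$$

exists, and that $J$ and $P$ are bounded and continuous on $\mathbb R^n\times\mathcal M$. With $\mu^t=\mu_{t+\cdot}$, put

$$v(t)=J_{y(t)}(\mu^t),\qquad p(t)=P(y(t),\mu^t).$$

These functions satisfy

$$v'=\lambda v-f(y,\mu_t),\qquad p'=\lambda p-Df(y,\mu_t)-Dg(y,\mu_t)^Tp. \tag{2.4}$$

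They are therefore bounded and Lipschitz in $t$, with constants $C$. They depend continuously on $(x,\mu)$, uniformly on bounded intervals.

The aim of this section is the following approximation theorem.

**Theorem 2.1.** *Assume (2.1), (2.2). For every $R>0$ there are numbers $\theta(h)$, tending to $0$ with $h$, with the following property. If $|x|\le R$ and $\mu\in\mathcal M$, there is a random step control $\alpha$ such that*

$$d(\alpha,\mu)\le\theta(h)\ \text{ surely},\qquad |\mathbb E J_x(\alpha)-J_x(\mu)|\le h\,\theta(h).$$

The proof requires three lemmas. In the first, $A_1,\dots,A_m$ is a Borel partition of $A$. We write $\operatorname{osc}\varphi$ for the largest oscillation of $\varphi$ on the sets $A_i$, and $\operatorname{osc}k$ for the largest oscillation of $k$ on the sets $A_i\times A_i$.

**Lemma 2.1.** *Let $\mu\in\mathcal M$ and let $I$ consist of $N$ consecutive cells. There is a random step control $\alpha$ on $I$ with the following properties. Put $\Delta=\int_I(\alpha(t)-\mu_t)\,dt$. For every continuous, scalar or vector valued, $\varphi$ on $A$,*

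$$\mathbb E\varphi(\Delta)=0,\qquad|\varphi(\Delta)|\le h\,(N\operatorname{osc}\varphi+2m\|\varphi\|_\infty), \tag{2.5}$$

$$\mathbb E|\varphi(\Delta)|^2\le h^2\big(N(\operatorname{osc}\varphi)^2+4m\|\varphi\|_\infty^2\big). \tag{2.6}$$

*For every continuous $k$ on $A\times A$, the functional $Q(\nu)=\iint_{s<t,\ s,t\in I}k(\nu_s,\nu_t)\,ds\,dt$ satisfies*

$$|\mathbb EQ(\alpha)-Q(\mu)|\le h^2(N\operatorname{osc}k+2m\|k\|_\infty). \tag{2.7}$$

**Proof.** Give $I\times A$ the measure $\gamma=dt\,\mu_t(da)$, of mass $Nh$. Run through $I\times A_1$ in the order of increasing time, then through $I\times A_2$, and so on, making a cut whenever a mass $h$ has been collected. This gives a partition into sets $E_1,\dots,E_N$ of mass $h$. Up to null sets, all but at most $m$ of them lie in a single $I\times A_i$. Call these sets *pure*.

Draw independent points $(T_l,a_l)$ with laws $h^{-1}\gamma|_{E_l}$. After discarding a null event, the $T_l$ are distinct and $a_l$ lies in the corresponding $A_i$ whenever $E_l$ is pure. Let $\alpha$ use each $a_l$ for one cell, in the order of increasing $T_l$.

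Then $\varphi(\Delta)=h\sum_l(\varphi(a_l)-\mathbb E\varphi(a_l))$. The summands are independent. They are bounded by $\operatorname{osc}\varphi$ if $E_l$ is pure and by $2\|\varphi\|_\infty$ otherwise. This proves (2.5) and (2.6).

Next,

$$Q(\alpha)=h^2\sum_{l\ne l'}1_{\{T_l<T_{l'}\}}k(a_l,a_{l'})+\frac{h^2}2\sum_lk(a_l,a_l),$$

$$Q(\mu)=\sum_{l,l'}\int_{E_l}\int_{E_{l'}}1_{\{s<t\}}k(a,a')\,\gamma(dt,da')\,\gamma(ds,da).$$

By independence, the terms with $l\neq l'$ agree exactly in the mean. The set $\{s<t\}$ has mass $h^2/2$ in $E_l\times E_l$. Hence the diagonal terms differ by at most $\frac12h^2\operatorname{osc}k$ if $E_l$ is pure, and by at most $h^2\|k\|_\infty$ otherwise. This gives (2.7). $\square$

If this construction were repeated independently on successive intervals, the trajectory would drift away like a random walk. The next lemma prevents this while keeping the correlations small.

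**Lemma 2.2.** *Let $\pi_1,\dots,\pi_M$ be finitely supported probability measures. For each $j$, let $X_j$ be an $\mathbb R^d$-valued function with $\pi_j(X_j)=0$ and $|X_j|\le r$. There are random elements $\omega_j$, with laws $\pi_j$, such that*

$$\Big|\sum_{j\le l}X_j(\omega_j)\Big|\le2dr\quad\text{surely, for all } l. \tag{2.8}$$

*Moreover, for all vector valued $F_j,G_j$ with $\pi_j(F_j)=\pi_j(G_j)=0$,*

$$\sum_{i\ne j}\big|\mathbb E\,F_i(\omega_i)\cdot G_j(\omega_j)\big|\le\frac d2\sum_j\big(\pi_j(|F_j|^2)+\pi_j(|G_j|^2)\big). \tag{2.9}$$

**Proof.** We modify the measures step by step. Call $j$ *undecided* if the current $\pi_j$ has at least two atoms, and choose two of them, $\omega_j'$ and $\omega_j''$.

If more than $d$ indices are undecided, take the $d+1$ smallest. For these indices choose numbers $c_j$, not all zero, with $\sum c_j(X_j(\omega_j')-X_j(\omega_j''))=0$. If at most $d$ are undecided, take only the smallest, with $c_j=1$. In both cases replace the chosen $\pi_j$ by

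$$\pi_j+s\,c_j(\delta_{\omega_j'}-\delta_{\omega_j''}).$$

The values of $s$ which keep all these measures nonnegative form a compact interval with $0$ in its interior. Let $s$ be one of its endpoints, drawn with mean zero.

Each step removes an atom, so after a bounded number of steps $\pi_j=\delta_{\omega_j}$ for all $j$. The measures evolve as martingales, and hence $\omega_j$ has the prescribed law.

Fix $l$, and consider the first moment when at most $d$ of the indices $j\le l$ are undecided. All earlier steps involved only indices $j\le l$ and preserved $\sum_{j\le l}\pi_j(X_j)=0$. Afterwards at most $d$ terms of this sum change, each by at most $2r$. This proves (2.8).

Let $f_i,g_j$ be the increments of $\pi_i(F_i),\pi_j(G_j)$ in one step. At most $d+1$ indices move, so

$$\sum_{i\neq j}|f_i||g_j|\le\frac d2\sum_j(|f_j|^2+|g_j|^2).$$

Summing over the steps and using the orthogonality of martingale increments on both sides, we obtain (2.9). $\square$

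Put $T=h\lceil1/h\rceil\in[1,2]$.

**Lemma 2.3.** *There are numbers $\theta(h,R)\le C$, tending to $0$ with $h$ for each $R$, with the following property. If $|x|\le R$ and $\mu\in\mathcal M$, there is a random step control $\alpha$ on $[0,T)$, with finitely many outcomes, which when continued by $\mu$ for $t\ge T$ satisfies*

$$\Big|\int_0^t\varphi(\alpha(s)-\mu_s)\,ds\Big|\le\theta(h,R)\qquad(t\le T,\ \operatorname{Lip}\varphi\le1), \tag{2.10}$$

$$|\mathbb EJ_x(\alpha)-J_x(\mu)|\le h\,\theta(h,R). \tag{2.11}$$

**Proof.** *Step 1: notation.* Up to time $T$ all trajectories from $x$ stay in the closed ball $B$ of radius $R+2\|g\|_\infty$ about the origin. Let $\varpi$ be a nondecreasing common modulus of continuity on $B$ of $Dg(\cdot,a)$, $Df(\cdot,a)$ and $P(\cdot,\nu)$, for $a\in A$ and $\nu\in\mathcal M$. We may assume $r\le\varpi(r)\le C+r$.

Given $\varepsilon>0$, choose a Borel partition $A_1,\dots,A_m$ into sets of diameter at most $\varepsilon$, on which $g,f,Dg,Df$ oscillate by at most $\varepsilon$ at each point of $B$. Given an integer $1\le N\le T/h$, put $\tau=Nh$. Divide $[0,T)$ into at most $2/\tau$ blocks $I_j=[t_j,t_{j+1})$, each made of between $N$ and $2N$ cells.

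Let $y,Y,p$ correspond to $(x,\mu)$, and define

$$\begin{aligned}
\sigma(t,a)&=e^{-\lambda t}\big(f(y,a)+p\cdot g(y,a)\big), & \ell(t,a)&=-\lambda e^{-\lambda t}f(y,a),\\
b(t,a)&=Y^{-1}g(y,a), & c(t,a)&=e^{-\lambda t}Y^T\big(Df(y,a)+Dg(y,a)^Tp\big).
\end{aligned}$$

By (2.4),

$$\partial_t\sigma(t,a)=\ell(t,a)+b(t,\mu_t)\cdot c(t,a)-c(t,\mu_t)\cdot b(t,a). \tag{2.12}$$

A subscript $j$ will denote the value of these functions at $t=t_j$. The functions $\ell_j,b_j,c_j$ are bounded by $C$ and oscillate by at most $C\varepsilon$ on each $A_i$. On $I_j$ we have

$$|\ell-\ell_j|+|b-b_j|\le C\tau,\qquad|c-c_j|\le C\varpi(C\tau). \tag{2.13}$$

For a step control $\alpha$, write $\Delta_t=\alpha(t)-\mu_t$, $\Delta^j=\int_{I_j}\Delta_t\,dt$, and

$$V_j=b_j(\Delta^j),\qquad W_j=c_j(\Delta^j),\qquad Q_j(\nu)=\iint_{s<t,\ s,t\in I_j}\big[\ell_j(\nu_t)+b_j(\nu_s)\cdot c_j(\nu_t)\big]ds\,dt.$$

*Step 2: construction.* Apply Lemma 2.1 on each block. Then $V_j$, $W_j$ and $\sigma_j(\Delta^j)$ have mean zero, and

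$$\mathbb E|V_j|^2+\mathbb E|W_j|^2+|\mathbb EQ_j(\alpha)-Q_j(\mu)|\le Ch^2(\varepsilon N+m). \tag{2.14}$$

The mean of a bounded random vector lies in the convex hull of its range. We can thus replace the law on each block by one carried by finitely many of its outcomes, without changing any of the expectations just listed.

Couple these laws by Lemma 2.2, with $X_j=(V_j,W_j)\in\mathbb R^{2n}$ and $r=C\tau$. This defines $\alpha$. By (2.5), the left side of (2.10) is at most $C(\varepsilon+m/N+\tau)$.

Let $V(t),W(t)$ vanish at $0$ and have derivatives $b_j(\Delta_t),c_j(\Delta_t)$ on $I_j$. By (2.8), surely,

$$|V(t)|+|W(t)|\le C\tau\qquad(t\le T). \tag{2.15}$$

*Step 3: expansion of the cost.* Let $z$ be the trajectory of $\alpha$, and let $\eta=Y^{-1}(z-y)$. Then

$$\eta'=b(t,\Delta_t)+O(|\eta|)=V'+O(\tau+|\eta|).$$

Gronwall's lemma and (2.15) give

$$|\eta|\le C\tau,\qquad|(\eta-V)'|\le C\tau. \tag{2.16}$$

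Put $\rho=\tau\varpi(C\tau)$. The costs incurred after time $T$ by $\alpha$ and by $\mu$ differ by $e^{-\lambda T}p(T)\cdot(z-y)(T)+O(\rho)$. Differentiate $e^{-\lambda t}p\cdot(z-y)$ by means of (2.4), and expand $f(z,\alpha)$ and $g(z,\alpha)$ to first order about $y$. This yields

$$J_x(\alpha)-J_x(\mu)=\int_0^T\big[\sigma(t,\Delta_t)+c(t,\Delta_t)\cdot\eta\big]dt+O(\rho).$$

By (2.13) and (2.16) we may replace $c(t,\Delta_t)$ by $W'$. Integration by parts, with (2.15) and (2.16), gives $\int_0^TW'\cdot(\eta-V)\,dt=O(\tau^2)$. Therefore

$$J_x(\alpha)-J_x(\mu)=\int_0^T\big[\sigma(t,\Delta_t)+W'\cdot V\big]dt+O(\rho). \tag{2.17}$$

By (2.12) and (2.13), the part of this integral over $I_j$ equals, up to $O(\tau\rho)$,

$$\sigma_j(\Delta^j)+W_j\cdot\sum_{i<j}V_i+\iint_{s<t}\big[\ell_j(\Delta_t)+b_j(\mu_s+\Delta_s)\cdot c_j(\Delta_t)-c_j(\mu_s)\cdot b_j(\Delta_t)\big]ds\,dt,$$

where $s,t\in I_j$. Now

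$$\iint_{s<t}\big[c_j(\mu_s)\cdot b_j(\Delta_t)+b_j(\Delta_s)\cdot c_j(\mu_t)\big]ds\,dt=V_j\cdot\int_{I_j}c_j(\mu_t)\,dt.$$

Hence (2.17) becomes

$$J_x(\alpha)-J_x(\mu)=\sum_j\Big[\sigma_j(\Delta^j)-V_j\cdot\!\int_{I_j}c_j(\mu_t)\,dt\Big]+\sum_j\big[Q_j(\alpha)-Q_j(\mu)\big]+\sum_{i<j}V_i\cdot W_j+O(\rho).$$

*Step 4: conclusion.* The first sum has mean zero. The mean of the second is estimated by (2.14), and that of the third by (2.9) and (2.14). Since there are at most $2/(Nh)$ blocks, (2.10) and (2.11) hold with

$$\theta=C\Big(\varepsilon+\frac mN+N\varpi(CNh)\Big).$$

The choice $m=N=1$, $\varepsilon=C$ gives $\theta\le C$ for every $R$. For fixed $R$, we make $\theta$ arbitrarily small by choosing first $\varepsilon$, which fixes $m$, then $N$ large, and then $h$ small. None of these choices depends on $x$ or $\mu$. $\square$

**Proof of Theorem 2.1.** We construct $\alpha$ successively on the intervals $[iT,(i+1)T)$. If $z_i$ is the state reached at time $iT$, we apply Lemma 2.3 to $z_i$ and $\mu^{iT}$. Let $\alpha_i$ be the resulting control, continued as in that lemma. We have $|z_i|\le R_i:=R+2i\|g\|_\infty$, and by telescoping

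$$J_x(\alpha)-J_x(\mu)=\sum_{i\ge0}e^{-\lambda iT}\big[J_{z_i}(\alpha_i)-J_{z_i}(\mu^{iT})\big].$$

Conditioning on the past in each term, and adding the estimates (2.10), we find

$$|\mathbb EJ_x(\alpha)-J_x(\mu)|\le h\sum_ie^{-\lambda i}\theta(h,R_i),\qquad d(\alpha,\mu)\le\sum_ie^{-i}\theta(h,R_i).$$

Both series tend to $0$ by dominated convergence. $\square$

## 3. Expansion of the Approximate Solutions

Let $\beta=1-\lambda h$. For a step control $\alpha$ with values $a_k$, set

$$J_x^h(\alpha)=h\sum_{k\ge0}\beta^kf(y_k,a_k),\qquad y_{k+1}=y_k+hg(y_k,a_k),\quad y_0=x.$$

The bounded solution of $(\mathrm{HJ})^h$ is $u^h(x)=\min_\alpha J^h_x(\alpha)$. The minimum is attained by any control $\alpha_h^*$ whose value $a_k$ realizes the maximum in $(\mathrm{HJ})^h$ at $y_k$ for each $k$ (see [6, Prop. 3.1], [5, Ch. VI]).

With $S$ as in (1.1), define

$$K_x(\mu)=\int_0^\infty e^{-\lambda t}S(y(t),v(t),p(t),\mu_t)\,dt. \tag{3.1}$$

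By the properties of $y,v,p$ listed in Sect. 2, $K$ is bounded and continuous on $\mathbb R^n\times\mathcal M$.

**Lemma 3.1.** *Uniformly over step controls $\alpha$, and locally uniformly in $x$,*

$$J_x^h(\alpha)=J_x(\alpha)+hK_x(\alpha)+o(h).$$

**Proof.** Put $\psi_k(z)=J_z(\alpha^{kh})$. Then

$$J_x^h(\alpha)-J_x(\alpha)=\sum_k\beta^kd_k,\qquad d_k=hf(y_k,a_k)+\beta\psi_{k+1}(y_{k+1})-\psi_k(y_k). \tag{3.2}$$

If $\Phi_s$ is the flow of $g(\cdot,a_k)$, we have

$$\psi_k(y_k)=\int_0^he^{-\lambda s}f(\Phi_sy_k,a_k)\,ds+e^{-\lambda h}\psi_{k+1}(\Phi_hy_k).$$

The $\psi_k$ are bounded and Lipschitz with constants $C$, so $|d_k|\le Ch^2$. The terms of (3.2) with $kh\ge T_0$ thus contribute at most $Che^{-\lambda T_0}$.

For $kh<T_0$ all points involved stay in a compact set. With the data evaluated at $(y_k,a_k)$, we have uniformly

$$\int_0^he^{-\lambda s}f(\Phi_sy_k,a_k)\,ds=hf+\tfrac{h^2}2(Df\cdot g-\lambda f)+o(h^2),$$

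$$\Phi_hy_k=y_{k+1}+\tfrac{h^2}2(Dg)g+o(h^2),\qquad e^{-\lambda h}=\beta+\tfrac{h^2}2\lambda^2+o(h^2).$$

The gradients $D\psi_k=P(\cdot,\alpha^{kh})$ are locally equicontinuous. Hence

$$d_k=h^2S\big(y_k,\psi_{k+1}(y_k),D\psi_{k+1}(y_k),a_k\big)+o(h^2).$$

On the $k$-th cell $|y_k-y(t)|=O(h)$, by the usual estimate for Euler's method. At the point $y((k+1)h)$, the functions $\psi_{k+1}$ and $D\psi_{k+1}$ equal $v((k+1)h)$ and $p((k+1)h)$. It follows that

$$\beta^kd_k=h\int_{kh}^{(k+1)h}e^{-\lambda t}S(y,v,p,a_k)\,dt+o(h^2).$$

Sum over $kh<T_0$, divide by $h$, and let first $h\to0$ and then $T_0\to\infty$. $\square$

**Theorem 3.1.** *Assume (2.1), (2.2). Then, locally uniformly in $x$,*

$$u^h(x)=\min_{\mu\in\mathcal M}\{J_x(\mu)+hK_x(\mu)\}+o(h). \tag{3.3}$$

**Proof.** Lemma 3.1, applied to $\alpha^*_h$, gives the inequality $\ge$.

Conversely, let $|x|\le R$ and let $\mu$ attain the minimum. Some outcome $\alpha$ of the random control of Theorem 2.1 satisfies

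$$J_x(\alpha)\le J_x(\mu)+h\theta(h),\qquad d(\alpha,\mu)\le\theta(h). \tag{3.4}$$

Since $K$ is uniformly continuous on $\{|x|\le R\}\times\mathcal M$, Lemma 3.1 gives

$$u^h(x)\le J^h_x(\alpha)\le J_x(\mu)+hK_x(\mu)+o(h).\qquad\square$$

Let $\mathcal O(x)$ be the compact set of minimizers of $J_x$ in $\mathcal M$, and put

$$w(x)=\min_{\mu\in\mathcal O(x)}K_x(\mu). \tag{3.5}$$

**Theorem 3.2.** *Assume (2.1), (2.2).*

(i) *For all $x,\xi\in\mathbb R^n$,*

$$\lim_{h\searrow0}\frac{u^h(x+h\xi)-u(x)}h=\min_{\mu\in\mathcal O(x)}\{P(x,\mu)\cdot\xi+K_x(\mu)\}. \tag{3.6}$$

*In particular (1.2) holds at every point.*

(ii) *The function $w$ is bounded and lower semicontinuous. The quotient $(u^h-u)/h$ tends to $w$ in $L^q_{\rm loc}$ for $1\le q<\infty$, and uniformly on every compact set on which $w$ is continuous. In each of these senses, and at every point,*

$$2u^{h/2}-u^h=u+o(h). \tag{3.7}$$

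(iii) *If $u$ is differentiable at $x$, then it is differentiable at every point of every optimal relaxed trajectory from $x$, and (1.3) holds.*

**Proof.** For every continuous $F$ on $\mathcal M$,

$$\min_{\mu\in\mathcal M}\Big\{\frac{J_x(\mu)-u(x)}h+F(\mu)\Big\}\nearrow\min_{\mathcal O(x)}F\qquad\text{as }h\searrow0. \tag{3.8}$$

Indeed, the left side is monotone and does not exceed the right side. Its minimizers $\mu_h$ satisfy $J_x(\mu_h)-u(x)=O(h)$, so they accumulate only in $\mathcal O(x)$, and the left side is at least $F(\mu_h)$.

Uniformly in $\mu$,

$$J_{x+h\xi}(\mu)+hK_{x+h\xi}(\mu)=J_x(\mu)+h\big(P(x,\mu)\cdot\xi+K_x(\mu)\big)+o(h).$$

Thus (i) follows from (3.3) and (3.8).

With $F=K_x$, the left side of (3.8) is continuous in $x$, is bounded by $\|K\|_\infty$, and increases to $w$. By (3.3) it differs from $(u^h-u)/h$ by $o(1)$, locally uniformly. Dominated convergence and Dini's theorem give the convergence statements in (ii). Subtracting the quotients for $h/2$ and $h$ gives (3.7).

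For (iii), the argument for (i) with $K$ omitted shows that the derivative of $u$ at any point $z$ in the direction $\xi$ is $\min_{\mathcal O(z)}P(z,\cdot)\cdot\xi$. As $u$ is Lipschitz, it is differentiable at $z$ exactly when $P(z,\cdot)$ is constant on $\mathcal O(z)$, and the constant is then $Du(z)$.

Let $u$ be differentiable at $x$, and let $\mu\in\mathcal O(x)$ and $\nu\in\mathcal O(y(t))$. By the dynamic programming principle, $v(t)=u(y(t))$, and the control $\tilde\mu$ which follows $\mu$ up to time $t$ and then $\nu$ belongs to $\mathcal O(x)$. By (2.3),

$$0=P(x,\tilde\mu)-P(x,\mu)=e^{-\lambda t}Y(t)^T\big(P(y(t),\nu)-p(t)\big).$$

Since $Y(t)$ is invertible, $Du(y(t))$ exists and equals $p(t)$. Now (3.1) and (3.5) give (1.3). $\square$

A Taylor expansion of $(\mathrm{HJ})^h$ produces the diffusion term $\frac h2\,g\cdot(D^2u)g$. Nevertheless, $u^h$ is described up to $o(h)$, across its singularities, by an equation of first order.

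**Corollary 3.1.** *Assume (2.1), (2.2), and let $Dg,Df$ be Lipschitz in $x$, uniformly in $a$. Let $U^h$ be the bounded uniformly continuous viscosity solution of*

$$\max_{a\in A}\{\lambda U-g\cdot DU-f-hS(x,U,DU,a)\}=0.$$

*Then $u^h=U^h+o(h)$ locally uniformly.*

**Proof.** This is (HJ) for the data

$$\lambda_h=\lambda+\tfrac h2\lambda^2,\qquad g_h=g-\tfrac h2(Dg)g,\qquad f_h=f+\tfrac h2(\lambda f-Df\cdot g),$$

which are bounded and Lipschitz. So $U^h(x)=\min_{\mathcal M}\tilde J_x$, where $\tilde J$ is the corresponding cost.

Let $\tilde y$ be the trajectory of $\mu$ for $g_h$, and put $\tilde v(t)=J_{\tilde y(t)}(\mu^t)$, $\tilde p(t)=P(\tilde y(t),\mu^t)$. Comparing $\tilde y$ over a short interval with the $g$-trajectory from $\tilde y(t)$, we get

$$\tilde v'=\lambda\tilde v-f(\tilde y,\mu_t)+\tilde p\cdot(g_h-g)(\tilde y,\mu_t)\quad\text{a.e.}$$

Integration of $(e^{-\lambda_ht}\tilde v)'$ then gives

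$$\tilde J_x(\mu)=J_x(\mu)+h\int_0^\infty e^{-\lambda_ht}S(\tilde y,\tilde v,\tilde p,\mu_t)\,dt.$$

Since $\tilde y-y=O(h)$ on bounded intervals, the integral tends to $K_x(\mu)$, uniformly in $\mu$ and locally uniformly in $x$. The conclusion follows from (3.3). $\square$

The next three remarks show that neither the hypotheses nor the remainder in (1.2) can be relaxed or improved in the obvious ways.

**Remark 3.1.** *Lipschitz data are not enough.* Let $n=1$, $A=\{-1,1\}$, $g=a$ and $f=\psi(|x|)$. Here $\psi(0)=0$, $\psi(r)=r(2+\sin\log r)$ on $(0,1]$, and $\psi=2$ afterwards. The function $\psi$ is Lipschitz and nondecreasing, and $u(0)=0$.

Starting from $0$, we have $|y_k|\ge h$ for odd $k$, so alternating the two controls is optimal. Thus

$$u^h(0)=\frac{1-\lambda h}{\lambda(2-\lambda h)}\,\psi(h),$$

and $u^h(0)/h$ has no limit.

**Remark 3.2.** *Equality cannot be allowed in (2.2).* Let $n=2$ and $\lambda=1$, let $A$ be a point, and take

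$$g=(\zeta(x_2)\sin x_1+\chi(x_2),\,1),\qquad f=\zeta(x_2)\sin x_1.$$

Here $\zeta,\chi$ are smooth, with $|\zeta'|,|\chi'|\le1$. We require $0\le\zeta\le1$, $\zeta=0$ on $(-\infty,1]$ and $\zeta=1$ on $[3,\infty)$, while $\chi$ is supported in $[-1,1]$ with $\chi(0)>0$. Then $L=1$, and $u(x)=0$ at $x=(-\int_0^1\chi,\,0)$.

At the first node with $kh\ge1$, the first coordinate of $y_k$ is $\frac h2\chi(0)+O(h^2)$. It then stays in $[0,\pi]$, so all terms of $J_x^h$ are nonnegative. On bounded intervals it equals $\frac h2\chi(0)\exp\int_1^{kh}\zeta+o(h)$. Hence

$$\liminf_{h\searrow0}\frac{u^h(x)}h\ge\frac{\chi(0)}2\int_3^{T_0}e^{-t}e^{t-3}\,dt$$

for every $T_0$, and $(u^h(x)-u(x))/h\to\infty$.

**Remark 3.3.** *The remainder in (1.2) has no rate, even for $C^\infty$ data.* Let $n=2$, $A=\{0,1\}$, $g=(a,1)$, and

$$f=\lambda\phi(x_1)-a\phi'(x_1)+a\,s(x_2).$$

Here $\phi,s$ are smooth and bounded with all their derivatives, and $\phi(r)=r$ on $[0,1]$. The function $s$ is nondecreasing and vanishes exactly on $(-\infty,0]$. Then $J_0(\mu)=\int_0^\infty e^{-\lambda t}\mu_t(\{1\})s(t)\,dt$. The only optimal control is $a\equiv0$, and $u(0)=w(0)=0$.

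Let $r(h)=\sup\{t:s(t)\le\lambda h/2\}$, and use $a_k=1$ exactly when $kh\le r(h)$. Summation by parts gives, for small $h$,

$$u^h(0)\le h\sum_{kh\le r(h)}\beta^k\big(s(kh)-\lambda h\big)\le-\frac\lambda4\,h\,r(h).$$

By taking $s$ sufficiently flat at $0$, we make $r(h)$ tend to $0$ as slowly as we wish.

## 4. Interpretation of the First Order Term

We return to the controls $\alpha^*_h$. The functional $K_x$ acts as a secondary cost, by which the scheme distinguishes between solutions of (CP). Let

$$\mathcal O^*(x)=\{\mu\in\mathcal O(x):K_x(\mu)=w(x)\}.$$

**Theorem 4.1.** *Assume (2.1), (2.2), and fix $x\in\mathbb R^n$. Let $\alpha_h$ be step controls such that*

$$J^h_x(\alpha_h)=u^h(x)+o(h), \tag{4.1}$$

*for instance $\alpha_h=\alpha_h^*$. Then every limit point of $\alpha_h$ in $\mathcal M$ belongs to $\mathcal O^*(x)$, and*

$$J_x(\alpha_h)=u(x)+o(h). \tag{4.2}$$

*Conversely, every element of $\mathcal O^*(x)$ is the limit of a family satisfying (4.1).*

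**Proof.** By (4.1), Lemma 3.1 and Theorem 3.2,

$$\frac{J_x(\alpha_h)-u(x)}h+K_x(\alpha_h)\to w(x). \tag{4.3}$$

Since $K$ is bounded, $J_x(\alpha_h)\to u(x)$, and every limit point $\mu$ lies in $\mathcal O(x)$. The first term of (4.3) is nonnegative, so $K_x(\mu)\le w(x)$ and $\mu\in\mathcal O^*(x)$. By compactness $K_x(\alpha_h)\to w(x)$, and (4.3) now gives (4.2).

For the converse, let $\mu\in\mathcal O^*(x)$ and choose $\alpha_h$ as in (3.4). Then $\alpha_h\to\mu$, and

$$u^h(x)\le J_x^h(\alpha_h)\le u(x)+hw(x)+o(h)=u^h(x)+o(h).\qquad\square$$

In particular, the whole family $\alpha_h^*$ converges when $\mathcal O^*(x)$ is a single point, however large $\mathcal O(x)$ may be. Also, by (4.2), $u^h(x)-J_x(\alpha_h^*)$ equals the error $u^h(x)-u(x)$ up to $o(h)$. The error can thus be found to first order by integrating along one trajectory.

**Remark 4.1.** The discount can also be discretized implicitly, a possibility considered in [6, Sect. 2]:

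$$(1+\lambda h)\,\bar u^h(x)=\min_{a\in A}\{\bar u^h(x+hg(x,a))+hf(x,a)\}. \tag{4.4}$$

In (3.2) one then has $\beta=(1+\lambda h)^{-1}$ and the running cost $\beta hf$. This changes $d_k$ by $h^2(\lambda^2\psi_{k+1}-\lambda f)+O(h^3)$. Hence Theorems 3.1, 3.2 and 4.1 hold for (4.4), with $S$ replaced by $S-\lambda f+\lambda^2r$.

**Remark 4.2.** *The two schemes may select different controls.* Let $n=1$, $A=\{-1,1\}$, $g=a$, and

$$f(x,-1)=0,\qquad f(x,1)=\phi'(x)-\lambda\phi(x).$$

Here $\phi$ is smooth and bounded with all its derivatives, $\phi'>0$, $\phi(0)=0$, $\phi'(0)=1$, and

$$\Lambda:=\lambda\int_0^\infty e^{-\lambda t}\phi'(t)\,dt>1.$$

With $U=\min\{0,-\phi\}$,

$$J_x(\mu)=U(x)+\int_0^\infty e^{-\lambda t}\big[f(y,\mu_t)+(U\circ y)'-\lambda U(y)\big]dt.$$

For almost every $t$ the bracket is nonnegative, and it vanishes exactly when $y(t)\ne0$ and $\mu_t=\delta_{\operatorname{sign}y(t)}$. So $u=U$, and $\mathcal O(0)$ consists of the two constant controls.

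One finds $K_0(-1)=0$ and $K_0(1)=\kappa:=(1+\Lambda)/2>0$. For (4.4) the corresponding values are $0$ and $(1-\Lambda)/2<0$. Therefore, at $x=0$, the controls of $(\mathrm{HJ})^h$ converge to $-1$ and those of (4.4) converge to $+1$.

In this example (3.6) reads

$$u^h(h\xi)=h\min\{0,\kappa-\xi\}+o(h).$$

On the scale $h$, the corner of $u$ is displaced by $\kappa h$ and is not rounded off. At the point $\kappa h/2$ we get $2u^{h/2}-u^h-u=\kappa h/2+o(h)$. Thus (3.7), although valid at every point, need not hold uniformly near a discontinuity of $w$.
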